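\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\WW}{\boldsymbol{W}}
\newcommand{\NN}{\boldsymbol{N}}
\newcommand{\BB}{\boldsymbol{B}}
\newcommand{\ZZ}{\boldsymbol{Z}}
\newcommand{\II}{\boldsymbol{I}}
\newcommand{\Lap}{\boldsymbol{\Delta}}
\newcommand{\hh}{\boldsymbol{h}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Otil}{\widetilde{O}}

\title{Entrywise Approximate Escape Probabilities by Truncation}
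\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Chen, Ghadiri, Nguyen, Peng, and Yang. In a directed graph with $n$ vertices and nonnegative $L$-bit floating-point weights, the probabilities of reaching $t$ before $p$, from all starting vertices, can be computed to a factor of $e^{\epsilon}$ in $\Otil(n^3(L+\log\frac1\epsilon))$ bit operations.

The algorithm is subtraction-free Gauss--Jordan elimination. We control its rounding errors by adding to the solution a small multiple of a truncated copy of itself, and checking one inequality edge by edge. No determinants, spanning trees, or outside perturbation theorems are used.
\end{abstract}

\section{Introduction}

Many quantities attached to a random walk are solutions of Laplacian linear systems. Their entries can differ by exponential factors, so a solution that is accurate in norm may say nothing about most of them. Floating-point numbers store such entries compactly, and one would like to compute every entry to small multiplicative error at a cost that reflects this.

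Chen, Ghadiri, Nguyen, Peng, and Yang \cite{CGNPY24} did so for the escape probability, which is the chance that a walk from $s$ reaches $t$ before $p$. The purpose of this paper is a simpler proof of their main theorem.

\begin{restatable}{theorem}{mainTheorem}
\label{thm:main}
Let $G$ be a directed graph on $n$ vertices whose edge weights are nonnegative $L$-bit floating-point numbers, let $t\neq p$ be vertices, and let $0<\epsilon\le 1$. The escape probabilities $\mathbb{P}(s,t,p)$ of all vertices $s$ can be computed deterministically, each to a factor of $e^{\epsilon}$, in $\Otil\left(n^3\left(L+\log\frac1\epsilon\right)\right)$ bit operations.
\end{restatable}

Both the significand and the exponent of a weight may have $L$ bits, so weights can be doubly exponential in $L$. We make no connectivity assumption, and a probability equal to zero is returned exactly.

The difficulty lies in showing that rounding the weights hardly changes the answer. Our argument for this is as follows. Let $\hh$ be the vector of escape probabilities, and change each weight leaving one vertex $r$ by a factor of at most $e^{\delta}$. Consider
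\begin{equation}
\label{eq:idea}
\yy_i=\hh_i+(e^{2\delta}-1)\min\{\hh_i,\hh_r\}.
\end{equation}
Seen from $r$, this stretches every downhill difference by $e^{2\delta}$ and leaves every uphill difference alone, which outweighs the change of weights. At the other vertices the added term only helps, by concavity. So $\yy$ is everywhere at least its one-step average in the new graph, and any such vector lies above the new escape probabilities. These are therefore at most $e^{2\delta}\hh$. Elimination rounds a row at most $n^2$ times, and so $\delta=\epsilon/(3n^2)$ suffices.

The same vector also gives the guarantee of the inversion theorem of \cite[Theorem 1.2]{CGNPY24}, with elimination in place of their recursive procedure. As in that paper, the matrix is specified by its off-diagonal entries and its row sums.

\begin{restatable}{theorem}{inverseTheorem}
\label{thm:inverse}
Let $\NN\in\R^{n\times n}$ be invertible, with nonpositive off-diagonal entries and nonnegative row sums $\vv=\NN\boldsymbol{1}$. Given the off-diagonal entries and $\vv$ as $L$-bit floating-point numbers, and $0<\epsilon\le1$, every entry of $\NN^{-1}$ can be computed to a factor of $e^{\epsilon}$ in a total of $\Otil\left(n^3\left(L+\log\frac1\epsilon\right)\right)$ bit operations.
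\end{restatable}

Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:system} recalls two standard facts about the linear system for escape probabilities. Section~\ref{sec:rounding} verifies the claim about \eqref{eq:idea} and proves the theorems. The proof of Theorem~\ref{thm:main} does not use Theorem~\ref{thm:inverse}.

\subsection{Discussion and Related Work}
\label{sec:related}

Avoiding subtraction does not by itself prove Theorem~\ref{thm:main}. An elimination step multiplies two computed numbers and divides by a third. The direct bound on the relative error thus triples with each pivot, which calls for $\Theta(n)$ bits of precision. Comparing the exact and rounded walks step by step is no better.

\begin{example}
Join $a$ and $b$ in both directions with weight $1$, and add edges $a\to t$ and $b\to p$ of weight $\eta$. The walk from $a$ takes $1+1/\eta$ steps on average, and $1/\eta$ can be doubly exponential in $L$. A rounding error at $a$ must therefore be charged once, and not at each visit to $a$.
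\end{example}

The analyses below all meet this difficulty with a perturbation bound that does not depend on the weights.

\paragraph{Recursive inversion.}
The proof in \cite{CGNPY24} expresses the inverse by Cramer's rule, turns each cofactor into the determinant of a diagonally dominant matrix, and applies the matrix-tree theorem. The resulting bound is then carried through a block recursion on Schur complements, with a separate tolerance for each call. Ghadiri and Yang \cite{GY25} keep this route for floating-point inputs. They also give faster algorithms for fixed-point inputs, as do Farfan, Ghadiri, and Yang \cite{FGY25} for symmetric systems.

\paragraph{Subtraction-free elimination.}
The closest earlier work is the analysis of the algorithm of Grassmann, Taksar, and Heyman \cite{GTH85}, which obtains each pivot as a sum of off-diagonal weights. O'Cinneide \cite{OC93} proved that it computes stationary distributions with small entrywise error. Alfa, Xue, and Ye proved perturbation bounds for the determinant, cofactors, and inverse of a diagonally dominant $M$-matrix \cite{AXY02b}, and analyzed the corresponding elimination \cite{AXY02a}. Apart from the accounting of bit operations, their results already yield both theorems above. See \cite{INP26} for a current account.

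\paragraph{Perturbed Markov chains.}
Frederiksen and Miltersen \cite{FM13} approximate absorption probabilities of floating-point Markov chains in polynomial time by eliminating states; see also \cite{BIT24}. This line of work uses a bound of Solan \cite{Sol03}, obtained by writing the probabilities as ratios of polynomials with nonnegative coefficients. For stationary distributions, Thiede, Van Koten, and Weare \cite{TVW15} obtain perturbation bounds by expressing logarithmic derivatives through occupation times.

\paragraph{What is simplified.}
Our algorithm is the Gauss--Jordan form of \cite{GTH85}. The plan of treating each rounded step as an exact step followed by a perturbation is O'Cinneide's, and to our knowledge so is the device of perturbing one row at a time. The perturbation bound itself is also known, and it is classical that truncating a superharmonic function leaves it superharmonic. What we have not seen before is the use of \eqref{eq:idea} to absorb a change of weights. It replaces the perturbation theory above by a comparison of two sums, term by term, and it needs no formula for the solution. Since it needs no uniqueness of the solution either, Theorem~\ref{thm:main} follows without any discussion of invertibility or connectivity. The Gauss--Jordan form leaves no back substitution or recursion to analyze.

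\section{Preliminaries}
\label{sec:prelim}

A graph on $[n]=\{1,\dots,n\}$ is a nonnegative matrix $\WW$ of weights, and its edges are the positive entries. Loops only delay a walk, so we discard them and keep the diagonal zero. The degree of $i$ is $d_i=\sum_j\WW_{ij}$, and $i$ is a \emph{sink} if $d_i=0$. The random walk halts at a sink, and otherwise moves from $i$ to $j$ with probability $\WW_{ij}/d_i$.

\begin{definition}[Escape Probability]
$\mathbb{P}(s,t,p)$ is the probability that the walk from $s$ reaches $t$ without having visited $p$.
\end{definition}

The Laplacian $\Lap$ of $\WW$ is the matrix given by
\[
(\Lap\xx)_i=\sum_j\WW_{ij}(\xx_i-\xx_j).
\]
Primes mark the objects belonging to a second graph $\WW'$. For $a,b\ge0$ we write $a\approx_\delta b$ if $e^{-\delta}a\le b\le e^{\delta}a$. This relation is preserved by sums, and the parameters add under products, quotients, and chaining. Inequalities and $\approx_\delta$ apply to vectors and matrices entrywise. The notation $\Otil$ hides factors polylogarithmic in $n$, $L$, and $\log\frac1\epsilon$.

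\paragraph{Floating-point numbers.}
An $L$-bit input has the form $a\cdot2^b$ for integers $a,b$ of at most $L$ bits. A positive input $w$ therefore has $|\log_2w|\le2^{L+1}$. To compute with \emph{accuracy} $u$, we use significands of $q=O(\log\frac1u)$ bits, store exponents as binary integers of whatever length they need, and represent zero exactly. Rounding a nonnegative number, or adding, multiplying, or dividing two of them, then gives a result $\approx_u$ the exact one. In particular, tests for zero are exact. With $\beta$-bit exponents, an arithmetic operation takes $O(\beta+q\log^{O(1)}q)$ bit operations \cite{BZ10}. This is the only outside result we use.

\section{Inequalities Associated with Escape Probability}
\label{sec:system}

For a graph in which $t$ is a sink, let $\hh_s$ be the probability that the walk from $s$ reaches $t$. Once rows $t$ and $p$ of the input are set to zero, $\hh_s=\mathbb{P}(s,t,p)$. We use the textbook description of $\hh$ as a least solution (cf.\ \cite[Theorem 1.3.2]{Nor97}).

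\begin{lemma}
\label{lem:least}
Let $t$ be a sink. Then $\hh_t=1$ and $\Lap\hh=0$. Moreover, every $\yy\ge0$ with $\yy_t\ge1$ and $\Lap\yy\ge0$ satisfies $\yy\ge\hh$.
\end{lemma}

\begin{proof}
Conditioning on the first step gives $\Lap\hh=0$. The hypothesis $\Lap\yy\ge0$ says that $\yy_i\ge\sum_j(\WW_{ij}/d_i)\,\yy_j$ whenever $i$ is not a sink. By induction on $T$, each $\yy_i$ is therefore at least the probability of reaching $t$ from $i$ within $T$ steps. Let $T\to\infty$.
\end{proof}

\subsection{Row Operation View}

Let $i\ne k$ and $d_k>0$. The operation $\textsc{Bypass}(i,k)$ reroutes the edge $i\to k$ to the out-neighbors of $k$, dropping any loop this creates. It changes only row $i$:
\begin{equation}
\label{eq:bypass}
c\leftarrow\WW_{ik}/d_k,\qquad
\WW_{ij}\leftarrow\WW_{ij}+c\,\WW_{kj}\ \text{ for } j\notin\{i,k\},\qquad
\WW_{ik}\leftarrow0.
\end{equation}

\begin{lemma}
\label{lem:bypass}
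In exact arithmetic, $\textsc{Bypass}(i,k)$ adds $c$ times row $k$ of $\Lap$ to row $i$. If $t$ is a sink, it remains one and $\hh$ is unchanged.
\end{lemma}

\begin{proof}
The two operations give the same off-diagonal entries, because $\Lap_{ik}+c\Lap_{kk}=-\WW_{ik}+cd_k=0$. Both give a row with sum zero, so the diagonal entries agree too. If $i=t$ is a sink, then $c=0$ and nothing changes. Finally, a row operation preserves the kernel of $\Lap$, and by Lemma~\ref{lem:least}, $\hh$ is the least nonnegative vector in that kernel with $\hh_t=1$.
\end{proof}

\section{Rounded Edge Weights}
\label{sec:rounding}

We call $\WW'$ a \emph{$\delta$-rounding of row $r$} of $\WW$ if the two agree outside row $r$ and $\WW'_{rj}\approx_\delta\WW_{rj}$ for all $j$. This relation is symmetric. The next lemma is the heart of the proof.

\begin{lemma}[Truncation]
\label{lem:trunc}
Let $\WW'$ be a $\delta$-rounding of row $r$ of $\WW$, and let $\xx\ge0$ satisfy $\Lap\xx\ge0$. Then there is a vector $\yy$ with $\xx\le\yy\le e^{2\delta}\xx$ such that
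\[
(\Lap'\yy)_i\ge(\Lap\xx)_i\ \text{ for } i\ne r,
\qquad\text{and}\qquad
(\Lap'\yy)_r\ge e^{\delta}(\Lap\xx)_r .
\]
\end{lemma}

\begin{proof}
Let $\zz_i=\min\{\xx_i,\xx_r\}$ and $\yy=\xx+(e^{2\delta}-1)\zz$. Clearly $\xx\le\yy\le e^{2\delta}\xx$.

If $\xx_i\ge\xx_r$, then $\zz_i$ is a largest entry of $\zz$, so $(\Lap\zz)_i\ge0$. Otherwise $\zz_i=\xx_i$, and $\zz\le\xx$ gives $(\Lap\zz)_i\ge(\Lap\xx)_i\ge0$. Hence $(\Lap'\yy)_i=(\Lap\yy)_i\ge(\Lap\xx)_i$ for $i\ne r$.

For row $r$, we have
\[
\yy_r-\yy_j=
\begin{cases}
e^{2\delta}(\xx_r-\xx_j)\ge0&\text{if }\xx_j\le\xx_r,\\
\xx_r-\xx_j<0&\text{if }\xx_j>\xx_r.
\end{cases}
\]
Use $\WW'_{rj}\ge e^{-\delta}\WW_{rj}$ in the first case and $\WW'_{rj}\le e^{\delta}\WW_{rj}$ in the second. Both give
\[
\WW'_{rj}(\yy_r-\yy_j)\ge e^{\delta}\,\WW_{rj}(\xx_r-\xx_j),
\]
and we sum over $j$.
\end{proof}

\begin{corollary}
\label{cor:round}
If $t$ is a sink and $\WW'$ is a $\delta$-rounding of one row of $\WW$, then $\hh'\approx_{2\delta}\hh$.
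\end{corollary}

\begin{proof}
Take $\xx=\hh$ in Lemma~\ref{lem:trunc}. Then $\yy\ge0$, $\yy_t\ge1$, and $\Lap'\yy\ge0$, so Lemma~\ref{lem:least} gives $\hh'\le\yy\le e^{2\delta}\hh$. Exchanging $\WW$ and $\WW'$ gives the other inequality.
\end{proof}

\subsection{Escape Probabilities Using Elimination}

The algorithm is in Figure~\ref{fig:alg}. We call $k$ a \emph{pivot} if $d_k>0$ in round $k$ of Line~\ref{ln:loop}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
$\textsc{Escape}(\WW,t,p,\epsilon)$

\smallskip
Let $\delta=\epsilon/(3n^2)$. All arithmetic has accuracy $u=\delta/(n+3)$, and a degree is always computed by summing the current row.
\begin{enumerate}
\item Set rows $t$ and $p$ of $\WW$ to zero.
\item Multiply $\WW$ by $\sigma=2^{-(2^{L+1}+\lceil\log_2n\rceil+1)}$, which makes all degrees at most $\frac12$. Round each entry. \label{ln:scale}
\item For $k=1,\dots,n$: if $d_k>0$, run $\textsc{Bypass}(i,k)$ for every $i\ne k$. \label{ln:loop}
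\item For each $s$, return $1$ if $s=t$, $0$ if $s$ is any other sink, and $\WW_{st}/d_s$ otherwise. \label{ln:out}
\end{enumerate}
\end{minipage}}
\caption{Subtraction-free Gauss--Jordan elimination.}
\label{fig:alg}
\end{figure}

Two facts can be read off \eqref{eq:bypass}.
\begin{enumerate}
\item[(a)] \emph{A computed bypass is an exact bypass of the stored graph, followed by a $\delta$-rounding of row $i$.} Indeed, each new entry is formed from stored nonnegative numbers by at most $n$ additions for $d_k$ and three further operations.
\item[(b)] \emph{From the end of round $k$ onward, column $k$ is zero if $k$ is a pivot, and row $k$ is zero otherwise.} Indeed, a bypass keeps zero rows and zero columns zero.
\end{enumerate}

To count bit operations we also need the exponents to stay short. Let $\mu\le 1$ be the least positive weight after Line~\ref{ln:scale} (or $1$ if there is none), so that $\log\frac1\mu=O(2^L+\log n)$.

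\begin{lemma}
\label{lem:range}
Throughout Line~\ref{ln:loop}, every positive weight and degree lies in $[\lambda,1]$, where $\lambda=(\mu/2^n)^n$.
\end{lemma}

\begin{proof}
An exact bypass does not increase $d_i$, and each row is rounded at most $n$ times. So $d_i\le e^{n\delta}/2\le1$ at all times. By (a), a bypass therefore replaces $\WW_{ij}$, for $j\notin\{i,k\}$, by a number that is at least $\frac12\max\{\WW_{ij},\WW_{ik}\WW_{kj}\}$, and that is zero if this maximum is zero.

Compare this with the Floyd--Warshall recurrence. For $i\ne j$, let $\ell_{ij}$ be the fewest edges on a path from $i$ to $j$, in the graph of Line~\ref{ln:scale}, whose interior vertices are all past pivots. A pivot $k$ replaces $\ell_{ij}$ by $\min\{\ell_{ij},\ell_{ik}+\ell_{kj}\}$ for $i,j\ne k$, and it changes neither $\ell_{kj}$ nor $\WW_{kj}$. By induction on $k$, the following holds after round $k$ whenever $j$ is not a past pivot: $\WW_{ij}=0$ if $\ell_{ij}=\infty$, and $\WW_{ij}\ge(\mu/2^k)^{\ell_{ij}}$ otherwise. A finite $\ell_{ij}$ is less than $n$, and the columns of past pivots are zero by (b).
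\end{proof}

\mainTheorem*

\begin{proof}
Scaling does not affect the walk, so just before the rounding in Line~\ref{ln:scale} we have $\hh_s=\mathbb{P}(s,t,p)$. By (a), the stored graph then undergoes exact bypasses and at most $n+n(n-1)=n^2$ roundings of a single row, each a $\delta$-rounding. The bypasses preserve $\hh$ by Lemma~\ref{lem:bypass}, and each rounding changes it by a factor of at most $e^{2\delta}$ by Corollary~\ref{cor:round}.

By (b), every edge of the final graph ends at a sink, so the walk takes at most one step. Line~\ref{ln:out} thus evaluates $\hh$ for the final graph, to a factor of $e^{\delta}$. The total error is a factor of at most $e^{(2n^2+1)\delta}\le e^{\epsilon}$.

There are $O(n^3)$ arithmetic operations, on significands of $O(\log\frac n\epsilon)$ bits. By Lemma~\ref{lem:range}, all exponents have magnitude $O(\log\frac1\lambda)=O(n2^L+n^2)$, and hence have $O(L+\log n)$ bits. This gives the stated running time.
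\end{proof}

\subsection{Approximate Inversion Using the Same Loop}

Given $\NN$ with the signs in Theorem~\ref{thm:inverse}, form a graph on $[n+1]$ with $\WW_{ij}=-\NN_{ij}$ for distinct $i,j\le n$, with $\WW_{i,n+1}=\vv_i$, and with $n+1$ a sink. Then $\NN$ is the leading $n\times n$ block of $\Lap$. We extend each $\xx\in\R^n$ by $\xx_{n+1}=0$, so that $\Lap\xx=(\NN\xx,0)$. The usual minimum principle takes the place of Lemma~\ref{lem:least}.

\begin{lemma}
\label{lem:min}
$\NN$ is invertible if and only if every vertex has a path to $n+1$. In that case $\NN\yy\ge0$ implies $\yy\ge0$.
\end{lemma}

\begin{proof}
Let $S$ be the set of vertices with no such path. No edge leaves $S$. If $S\neq\emptyset$, then $\NN$ is block triangular with $\NN_{SS}\boldsymbol{1}=0$, and so it is singular.

Now let $S=\emptyset$ and $\NN\yy\ge0$. If $\yy$ attains its minimum at $i$, then $(\Lap\yy)_i\ge0$ forces it to do so at every out-neighbor of $i$. Following a path shows that the minimum is $\yy_{n+1}=0$. Applying this to $\pm\yy$ shows that $\NN$ has trivial kernel.
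\end{proof}

\inverseTheorem*

\begin{proof}
Run Lines~\ref{ln:scale} and~\ref{ln:loop} on this graph, with $n+1$ in place of $n$ in all parameters. Keep also an $n\times n$ matrix $\BB$, initially $\sigma\II$, and let $\textsc{Bypass}(i,k)$ for $i\le n$ add $c$ times row $k$ of $\BB$ to row $i$. Then $\BB\ge0$, and (a) holds for the rows of $\WW$ and $\BB$ together. Write $\NN$ for the leading block of the current Laplacian. Just before the first rounding, $\NN^{-1}\BB$ is the desired inverse.

An exact bypass applies the same row operation to $\NN$ and $\BB$, so it preserves invertibility and $\NN^{-1}\BB$. A $\delta$-rounding of row $r$ keeps the edge set, so it preserves invertibility by Lemma~\ref{lem:min}. Let $\bb$ and $\bb'$ be a column of $\BB$ before and after the rounding. They agree outside entry $r$, and $\bb'_r\le e^{\delta}\bb_r$. Lemma~\ref{lem:trunc}, applied to $\xx=\NN^{-1}\bb\ge0$, therefore gives $\yy_{n+1}=0$ and $\NN'\yy\ge\bb'$. By Lemma~\ref{lem:min},
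\[
(\NN')^{-1}\bb'\le\yy\le e^{2\delta}\NN^{-1}\bb .
\]
By symmetry, each of the at most $(n+1)^2$ roundings changes $\NN^{-1}\BB$ by a factor of at most $e^{2\delta}$.

Since $\NN$ stays invertible, every $k\le n$ is a pivot, and the final $\NN$ is diagonal by (b). We return $\ZZ_{ij}=\BB_{ij}/\WW_{i,n+1}$. Its error is a factor of at most $e^{(2(n+1)^2+1)\delta}\le e^{\epsilon}$.

By Lemma~\ref{lem:range}, each nonzero ratio $\WW_{ik}/d_k$ lies in $[\lambda,1/\lambda]$. One round therefore multiplies the largest entry of $\BB$ by at most $4/\lambda$, and its least positive entry by at least $\lambda/2$. The exponents in $\BB$ thus also have $O(L+\log n)$ bits, and the $O(n^3)$ operations cost the same as before.
\end{proof}

\end{document}
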